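# Short Proofs for Extensive-Form Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial team game, players with a common utility face a single opponent. Celli and Gatti showed that, when the teammates can talk to a mediator during the play, an optimal equilibrium can be found in polynomial time. We give a direct proof of this theorem from one elementary lemma and one application of linear programming duality. The proof builds no auxiliary game and cites no result from game theory. We also obtain their two inapproximability results for the team's best response from a single non-recursive reduction.

## Introduction

Adversarial team games were introduced in normal form by von Stengel and Koller (1997). Celli and Gatti (2018), henceforth CG, moved to the extensive form, where the complexity of the problem depends on when the teammates may communicate. Their central positive result (CG, Theorem 2), which we take as the main theorem, is that a *Team-maxmin equilibrium with communication device* (TMECom) can be computed in polynomial time. If communication is confined to the time before the play, even the team's best response is hard to approximate (CG, Theorems 4 and 5).

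The proofs of the main theorem that we know all pass through a second game. CG refine the information sets, merge the teammates into one player, and argue that this player has perfect recall. They then solve the new game by the sequence form (Romanovskii 1962; Koller, Megiddo, and von Stengel 1994; von Stengel 1996). The incentives of the teammates are handled by a separate argument. Zhang, Farina, and Sandholm (2023) summarize the same reduction in one sentence, again relying on the sequence form. Zhang and Sandholm (2022) treat general-sum timeable games, using a mediator-augmented game and a revelation principle.

**Original contributions.** We work in the original game and attach a probability vector to *every* way in which the team can behave, including lying to the mediator and disobeying it. All these vectors solve the same linear equations, and every solution is achieved by a mediator whom the teammates obey. A single inequality then shows both that the mediator is optimal and that no deviation pays. This removes the auxiliary game and its construction (CG, Lemma 1), the verification of perfect recall, and the separate incentive argument. Neither Kuhn's theorem (Kuhn 1953) nor the sequence-form theorem is invoked.

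The simplification is in the argument, and the linear program is not new. Our lemma is the realization-plan calculation from the sequence-form papers above, applied to arbitrary team behavior. The dual pair of programs goes back to Charnes (1953). Linear programming is the only outside tool in the main proof. It cannot be avoided, since matrix games are a special case and are equivalent to it (Adler 2013).

We then shorten the proofs of the two inapproximability theorems. The Appendices settle two points in the statement of the main theorem: its uniqueness clause and the mediator's memory.

## Preliminaries

A game is a finite, explicitly given tree with decision nodes $V$ and leaves $L$. The decision nodes of each player are partitioned into information sets, and $\rho(h)$ is the set of actions at information set $h$. Each action $a$ belongs to exactly one information set, denoted by $h(a)$. Players have *perfect recall*: all nodes of an information set are preceded by the same list of actions of its owner. A *behavioral strategy* assigns a distribution over $\rho(h)$ to each information set $h$ of a player.

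We use the following standard fact (Khachiyan 1979; Schrijver 1986).

**Fact (Linear programming).** *If a linear program is feasible and bounded, then it and its dual have optimal solutions of equal value. For rational data, these can be computed in polynomial time.*

## Adversarial Team Games and Equilibria

We follow the model of CG, whose device is adapted from Forges (1986).

**Definition 1 (Adversarial team game).** *The players are a team $\mathcal T$ of $n-1$ members and an adversary $\mathcal A$. At leaf $l$, each teammate receives $U(l)\in\mathbb Q$ and the adversary receives $-(n-1)U(l)$.*

**Definition 2 (Communication device).** *Before moving, a teammate privately reports an information set $h$ to a mediator and receives a recommended action in $\rho(h)$. A device specifies the distribution of this action as a function of $h$ and of the list of earlier reports and recommendations.*

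Since a recommendation identifies the report it answers, the list of recommendations carries the whole history. CG write this history as a pair of sets in their Definition 3, and store it as an ordered list in their Algorithm 2. We use the list. Appendix B shows that the two readings give the same result in timeable games, and that with sets the theorem fails in general unless $\mathsf P=\mathsf{NP}$.

**Definition 3 (TMECom).** *A TMECom consists of a device and a strategy of the adversary such that truthful and obedient play forms a Nash equilibrium with that strategy, and no other device earns the team more against it.*

## Finding a TMECom

We call $\mathcal T$ and $\mathcal A$ the two *sides*. A *protocol* of the team is a device together with arbitrary strategies of the teammates, who may lie and disobey. A protocol of the adversary is any strategy. A side learns about the play only by being called to move at its information sets, and the two sides use independent random coins.

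For a node $x$ and a side $S$, let $x_S$ be the ordered list of the actions of $S$ on the path from the root to $x$. Let $Q_S$ be the set of all these lists. A pair $(q,h)$ is a *query* of $S$ if $h$ is an information set of $S$ and $q=x_S$ for some $x\in h$. Every nonempty list in $Q_S$ is of the form $qa$ for exactly one query $(q,h)$ and one action $a\in\rho(h)$.

**Definition 4 (Plan).** *The plan of a protocol of $S$ is the vector $r$ indexed by $Q_S$ in which $r(a_1\dots a_k)$ is the probability that the protocol plays $a_1,\dots,a_k$ when it is called successively at $h(a_1),\dots,h(a_k)$.*

**Lemma 1 (Plans).**

*(a) Every plan satisfies*

$$
r\ge 0,\qquad r(\emptyset)=1,\qquad r(q)=\sum_{a\in\rho(h)}r(qa)\quad\text{for every query }(q,h). \tag{1}
$$

*(b) If the team has plan $r$ and the adversary has plan $y$, node $x$ is reached with probability $r(x_{\mathcal T})\,y(x_{\mathcal A})$.*

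*(c) Every solution of (1) is the plan of a device with truthful and obedient teammates if $S=\mathcal T$, and of a behavioral strategy if $S=\mathcal A$.*

**Proof.** Let $C_S(q)$ be the event, over the coins of $S$, whose probability defines the plan at $q$. When called at $h$ after playing $q$, the side plays exactly one action of $\rho(h)$. Thus the events $C_S(qa)$, for $a\in\rho(h)$, partition $C_S(q)$, which gives (a).

Node $x$ is reached exactly when each side plays its own part of the path to $x$. This is the intersection of the independent events $C_{\mathcal T}(x_{\mathcal T})$ and $C_{\mathcal A}(x_{\mathcal A})$, which gives (b).

For (c), answer query $(q,h)$ with action $a$ with probability $r(qa)/r(q)$. Use a fixed default action if $r(q)=0$ or if the input is not a query. The mediator can do this because $q$ is the list of its earlier recommendations. The adversary can do it because, by perfect recall, $h$ determines $q$. By induction on the length of $q$, the resulting plan is $r$; when $r(q)=0$, note that (1) forces $r(qa)=0$. $\square$

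**Theorem 2 (TMECom computation).** *For any number of teammates, one can compute in polynomial time a number $v$, a device $R$, and a behavioral strategy $\pi$ of the adversary such that:*

*(i) truthful and obedient play under $R$ earns the team at least $v$ against every strategy of the adversary;*

*(ii) every protocol of the team earns at most $v$ against $\pi$.*

*Consequently, $(R,\pi)$ is a TMECom, and no equilibrium with any device gives the team more than $v$.*

**Proof.** By adding a constant, assume $U\ge0$. Write the equations in (1) as $Er=e$ for the team and $Fy=f$ for the adversary. By Lemma 1(b), the team's expected utility is

$$
r^\top My=\sum_{l\in L}U(l)\,r(l_{\mathcal T})\,y(l_{\mathcal A}),
$$

where this identity defines the matrix $M\ge0$. Consider the following dual programs, in which $p$ and $w$ are free in sign:

$$
\begin{aligned}
\text{(P)}\qquad&\max_{r,p}\ f^\top p &&\text{s.t.}\quad Er=e,\quad r\ge0,\quad F^\top p\le M^\top r,\\
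\text{(D)}\qquad&\min_{y,w}\ e^\top w &&\text{s.t.}\quad Fy=f,\quad y\ge0,\quad E^\top w\ge My.
\end{aligned}
$$

Each side has at most $|V|+|L|$ lists and $|V|$ queries, all read off the tree, so the programs can be written in polynomial time. For feasible $(r,p)$ and $(y,w)$ and any plans $r'$ and $y'$, Lemma 1(a) gives

$$
r^\top My'\ \ge\ p^\top Fy'=f^\top p,
\qquad\qquad
r'^\top My\ \le\ r'^\top E^\top w=e^\top w. \tag{2}
$$

Program (P) is feasible: take any plan $r$ and $p=0$. It is bounded by $\max_l U(l)$, by the first inequality in (2). We can therefore compute optimal solutions with $f^\top p=e^\top w=:v$. Lemma 1(c) turns $r$ into a device $R$ and $y$ into a strategy $\pi$. The two inequalities in (2) are now (i) and (ii).

It follows that $(R,\pi)$ gives the team exactly $v$. By (i), the adversary has no profitable deviation. By (ii), the team gains nothing from any misreport, disobedience, or change of device. Finally, in any equilibrium with any device, the adversary could switch to $\pi$, so the team receives at most $v$. $\square$

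CG also state that the TMECom is unique unless the game is degenerate. Behavior at unreached information sets can often be changed freely, so this clause must refer to the outcome. The algorithm does not depend on it, and we prove it in Appendix A.

**Proposition 1 (Uniqueness).** *Fix the tree and the information sets. For all $U\in\mathbb R^L$ outside a set of measure zero, every TMECom induces the same distribution over the leaves.*

## Finding a Best Response without Communication

When the teammates can coordinate only before the play, the algorithm of CG repeatedly solves the problem $\mathsf{BR\text{-}T}$. Given a strategy of the adversary, this asks for pure strategies of the teammates that maximize their expected utility. Let $\mathsf{BR\text{-}T\text{-}}k$ be its restriction to depth at most $3k$. Let $\alpha_\Pi$ be the supremum of the approximation ratios achievable in polynomial time for a problem $\Pi$.

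CG prove $\mathsf{APX}$-hardness using the clause–variable game of von Stengel and Forges (2008). They then nest copies of that game recursively and argue that some subtree must be solved well. We instead play $k$ copies at once with separate answering players, a standard idea in multi-prover proofs (see Fortnow, Rompel, and Sipser 1994). This uses $k+1$ teammates where their construction uses two; their statements do not restrict this number. As they do, we use that $\mathsf{MAX\text{-}SAT}$ is $\mathsf{APX}$-hard (Ausiello, Crescenzi, and Protasi 1995).

**Theorem 3 (Best-response hardness).** *Fix $k\ge1$. A polynomial-time $\beta$-approximation for $\mathsf{BR\text{-}T}$ on games of depth $k+2$ with payoffs in $\{0,1\}$ yields a polynomial-time $\beta^{1/k}$-approximation for $\mathsf{MAX\text{-}SAT}$. Moreover, $\mathsf{BR\text{-}T}$ is $\mathsf{APX}$-hard, and*

$$
\alpha_{\mathsf{BR\text{-}T\text{-}}k}\le(\alpha_{\mathsf{MAX\text{-}SAT}})^k .
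$$

**Proof.** Given a CNF formula with $\ell$ literal occurrences, build the following game.

- The adversary picks a tuple of clauses $(c_1,\dots,c_k)$. Its given strategy is uniform.
- Teammate $0$ sees the tuple and, in one move, picks a literal from each $c_i$.
- For $i=1,\dots,k$, teammate $i$ sees only the variable of the $i$-th literal and gives it a truth value.
- $U=1$ if all $k$ literals are made true, and $U=0$ otherwise.

Each player moves once, so recall is perfect. The depth is $k+2$, and there are at most $(2\ell)^k$ leaves.

A pure strategy of teammate $i\ge1$ is a truth assignment $\tau_i$. Let $s(\tau)$ be the fraction of clauses satisfied by $\tau$, and let $s^*$ be its maximum. The team wins only if $\tau_i$ satisfies $c_i$ for every $i$. Its utility is therefore at most $\prod_i s(\tau_i)$, with equality if teammate $0$ picks true literals whenever possible. Hence the optimum is $(s^*)^k$, and a $\beta$-approximate solution satisfies

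$$
\max_i s(\tau_i)^k\ \ge\ \prod_i s(\tau_i)\ \ge\ \beta\,(s^*)^k .
$$

Output the best $\tau_i$. For $k=1$, the reduction preserves approximation ratios, which gives $\mathsf{APX}$-hardness. The bound on $\alpha_{\mathsf{BR\text{-}T\text{-}}k}$ follows because $k+2\le3k$. $\square$

## Conclusions

Every behavior of a communicating team, honest or not, has a plan satisfying (1), and a mediator can realize every such plan. With this observation, one duality step in the original game gives an optimal device and all the incentive constraints. Without communication, one product construction gives both inapproximability results of CG, at depth $k+2$ in place of $3k$.

## Appendices

### A. On uniqueness

Genericity results of this kind are classical (Kreps and Wilson 1982; Govindan and McLennan 2001), and the idea of differentiating the value goes back to Mills (1956). We use Rademacher's theorem: a Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere.

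**Proof of Proposition 1.** Let $u_U(r,y)$ be the team's expected utility. By Lemma 1, the plans of a TMECom form a saddle point of $u_U$. The duality argument of Theorem 2 gives a saddle point for every real $U$. The saddle points form the product $X\times Y$ of the sets of maxmin and minmax plans.

The value $v(U)$ is 1-Lipschitz in the maximum norm, so it is differentiable outside a null set. Fix a point $U$ of differentiability. We show by induction from the root that $r(x_{\mathcal T})\,y(x_{\mathcal A})$ is constant on $X\times Y$ for every node $x$.

At the root, the product is $1$. Let $x$ be a child of $x'$. If the constant at $x'$ is $0$, so is the product at $x$. Otherwise, both $r(x'_{\mathcal T})$ and $y(x'_{\mathcal A})$ are constant, because $X\times Y$ is a product set. Suppose that the team moves at $x'$; the other case is symmetric. Then $y(x_{\mathcal A})=y(x'_{\mathcal A})$ equals a constant $c$ on $Y$.

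Let $U_\varepsilon$ be $U$ with $\varepsilon$ added at every leaf of the subtree rooted at $x$, and let $(r_\varepsilon,y_\varepsilon)$ be a saddle point for $U_\varepsilon$. For every $r\in X$,

$$
v(U_\varepsilon)\ \ge\ u_{U_\varepsilon}(r,y_\varepsilon)\ \ge\ v(U)+\varepsilon\,r(x_{\mathcal T})\,y_\varepsilon(x_{\mathcal A}).
$$

The sets of plans are compact, and every limit point of $(r_\varepsilon,y_\varepsilon)$ as $\varepsilon\to0$ is a saddle point for $U$. Hence $y_\varepsilon(x_{\mathcal A})\to c$. Subtract $v(U)$, divide by $\varepsilon$, and let $\varepsilon\to0$ from each side. This shows that $r(x_{\mathcal T})\,c$ equals the derivative of $v(U_\varepsilon)$ at $0$, which does not depend on $r$. $\square$

### B. On the order of the messages

Call a device *order-free* if it depends only on the current report and on the sets of earlier reports and recommendations. A game is *timeable* if its nodes can be given times that strictly increase along every path and are constant on every information set (Jakobsen, Sørensen, and Conitzer 2016).

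**Proposition 2 (Order-free devices).** *In a timeable game, the device in Theorem 2 can be taken to be order-free. In general, it is $\mathsf{NP}$-hard to decide whether an order-free device guarantees utility $1$ under truthful and obedient play, even with two teammates and payoffs in $\{0,1\}$.*

**Proof.** In a timeable game, sorting the earlier recommendations by time recovers their list under truthful and obedient play. The device that sorts and then applies $R$ has the same plan as $R$, so (i) and (ii) still hold.

For hardness, we adapt the clause–variable game again. Given a formula with clauses $c_1,\dots,c_m$, build the following game.

- The adversary secretly picks $j\in\{1,\dots,m\}$.
- Teammate 1 passes through information sets $g_1,\dots,g_m$, each with a single action. She then picks a truth value at a final information set $g$.
- Teammate 2 has one information set. She is called immediately after $g_j$ and names a variable $z$.
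- $U=1$ if giving $z$ the chosen value satisfies $c_j$, and $U=0$ otherwise.

The game has polynomial size and perfect recall. When teammate 2 is called, the set of earlier reports reveals $j$. At $g$, the sets of reports and recommendations depend only on $z$.

Once its coins are fixed, an order-free device is therefore a choice of a variable for each clause, together with a truth assignment. If the formula is satisfiable, some such device wins for every $j$. Otherwise, each one loses for some $j$, so every order-free device earns at most $1-1/m$ against the uniform adversary. $\square$
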